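# The Event Complexity of Maximum Mean Imprecision

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Mean Imprecision (MMI) of a lower probability on $K$ classes is a maximum over $2^K$ events. Chau, Caprio and Muandet (2025) introduced this measure of epistemic uncertainty and bounded it using only the $K$ singletons. We determine how much can be gained by reading a longer list of events. For belief functions, accuracy $\epsilon$ takes

$$K^{\Theta(\epsilon^{-1/2}\log(1/\epsilon))}$$

events. For $k$-monotone lower probabilities there is a threshold at accuracy $\Theta(\log^2k/k^2)$. Above it, they are as easy as belief functions. Below it, exponentially many events are needed, even if the list is random. The lower bounds hide an approximation-theoretic obstruction behind a random partition of the classes. The matching list is explicit, and its analysis shows that bounded independence fools $k$-monotone set functions with error exponentially small in $k$. We also prove that adaptive algorithms need exponentially many evaluations to beat the approximation ratio $1-2^{1-k}$.

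## 1 Introduction

A lower probability expresses ignorance by leaving a gap between the support for an event and the absence of support for its complement. This flexibility has a cost. A probability on $K$ classes is described by $K$ numbers, while a lower probability needs $2^K$. A summary of uncertainty that is meant for many classes must therefore ignore almost all of the model, unless the model comes with a special representation.

Chau, Caprio and Muandet (2025) measure epistemic uncertainty by the integral imprecise probability metric between a lower probability and its conjugate. They call this the *Maximum Mean Imprecision* (MMI). Under total variation, it is the largest gap between the upper and lower probability of an event. To avoid visiting every event, they propose an upper bound, MMI-Lin, that reads only the singletons. It works well in their experiments, but has no accuracy guarantee. We ask how far a bound of this kind can be improved: **how many events, chosen in advance, determine the MMI to within $\epsilon$?**

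The answer depends on the model's place in Choquet's hierarchy, which runs from 2-monotone lower probabilities to belief functions. A single quantity governs it:

$$D(\epsilon):=\epsilon^{-1/2}\log(1/\epsilon).$$

If the order of monotonicity is at least a large constant times $D(\epsilon)$, then $K^{\Theta(D(\epsilon))}$ events are necessary and sufficient. If it is at most a small constant times $D(\epsilon)$, the number is exponential in $K$. Both the exponent and the threshold are determined up to absolute constants. Earlier work on submodular maximisation gives a factor-two barrier at order two (Feige, Mirrokni and Vondrák, 2011). To our knowledge, matching bounds were not known at higher orders or for belief functions.

Section 2 gives the background, Section 3 states the results, and Section 4 presents the constructions. Sections 5 and 6 cover related work and limitations. Proofs are in Appendix A.

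## 2 Background

**Notations.** Let $\mathcal X=\{1,\dots,K\}$. We write $\mathbf 1_A$ for the indicator vector of $A\subseteq\mathcal X$, and $\mathbf 1=\mathbf 1_{\mathcal X}$. Products of vectors are coordinatewise and logarithms are natural. The *multilinear extension* of a set function $f$ is $F(x)=\mathbb E f(A_x)$ for $x\in[0,1]^K$, where $A_x$ contains each $i$ independently with probability $x_i$. We put $\partial_T=\prod_{i\in T}\partial/\partial x_i$.

### 2.1 Higher-order monotonicity

**Definition 1** (Choquet, 1953; see Chateauneuf and Jaffray, 1989). A set function $f$ is *$k$-monotone* if

$$\Delta_Tf(A):=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(A\cup U)\ge0$$

for all disjoint $A,T$ with $0\le|T|\le k$. For $2\le k\le\infty$, let $\mathcal M_k$ be the set of $k$-monotone $\underline P$ with $\underline P(\emptyset)=0$ and $\underline P(\mathcal X)=1$.

Every member of $\mathcal M_2$ is the lower envelope of a credal set, and $\mathcal M_\infty$ consists of the belief functions. Since $\partial_TF(x)=\mathbb E\Delta_Tf(A_x\setminus T)$, a function is $k$-monotone exactly when all partial derivatives of $F$ of orders $0,\dots,k$ are non-negative on the cube.

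### 2.2 MMI and its linear-time upper bound

Let $\overline P(A)=1-\underline P(A^c)$. We always use the total variation version of MMI,

$$\operatorname{MMI}(\underline P)=\max_A\{\overline P(A)-\underline P(A)\}=1-\min_A\{\underline P(A)+\underline P(A^c)\}.$$

The MMI-Lin bound of Chau, Caprio and Muandet (2025) states that

$$\operatorname{MMI}(\underline P)\le\operatorname{Lin}(\underline P):=1-\sum_i\underline P(\{i\}).$$

The following elementary observation already shows that the order of monotonicity matters.

**Proposition 2.** *Let $K\ge2$. On $\mathcal M_2$ we have $\operatorname{Lin}\le(K-1)\operatorname{MMI}$, and the factor $K-1$ is attained. On $\mathcal M_3$ we have $\operatorname{Lin}\le2\operatorname{MMI}$.*

## 3 The event complexity of MMI

We allow any list of events and any formula built from their values.

**Definition 3** (Event complexity). A *budget* is a family $\mathcal B\subseteq2^{\mathcal X}$. It is *$\epsilon$-sufficient* for $\mathcal M_k$ if some function $U$ of the values $(\underline P(A))_{A\in\mathcal B}$ satisfies

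$$\operatorname{MMI}(\underline P)\le U\le\operatorname{MMI}(\underline P)+\epsilon\qquad\text{for all }\underline P\in\mathcal M_k.$$

The *event complexity* $N_k(K,\epsilon)$ is the least size of such a budget.

Equivalently, any two members of $\mathcal M_k$ that agree on $\mathcal B$ have MMIs within $\epsilon$ of each other. Indeed, one can take $U$ to be the largest MMI consistent with the observed values. Note that $N_k$ is non-increasing in $k$.

**Theorem 4.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$, $K\ge\epsilon^{-10}$ and $2\le k\le\infty$.*

1. *For every $k$, we have $N_k(K,\epsilon)\ge K^{cD(\epsilon)}$.*
2. *If $k\le cD(\epsilon)$, then $N_k(K,\epsilon)\ge\exp(\epsilon^6K/5)$. The same bound holds for a random budget, drawn independently of $\underline P$, that is only required to succeed with probability $2/3$ on each $\underline P$.*
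3. *If $k\ge CD(\epsilon)$, then $N_k(K,\epsilon)\le K^{CD(\epsilon)}$. The budget is explicit, and it also gives the relative guarantee $\operatorname{MMI}\le U\le(1+2\epsilon)\operatorname{MMI}$.*

Solving $D(\epsilon)\asymp k$ gives the limit on accuracy at each level of the hierarchy.

**Corollary 5.** *As $k\to\infty$, the infimum of those $\epsilon$ for which $N_k(K,\epsilon)=e^{o(K)}$ is $\Theta(\log^2k/k^2)$. The same holds with $K^{O(1)}$ in place of $e^{o(K)}$.*

Reading Choquet integrals instead of events does not change these conclusions, because each Choquet integral is a linear combination of at most $K$ event values.

An algorithm could also choose each event after seeing the earlier answers. For such algorithms we obtain a smaller barrier, which is still positive at every finite order.

**Theorem 6** (Adaptive algorithms). *Let $2\le k<\infty$, $0<\delta<2^{1-k}$, and let $K$ be even. Suppose a randomised adaptive algorithm distinguishes $\operatorname{MMI}(\underline P)=1-2^{1-k}$ from $\operatorname{MMI}(\underline P)\ge1-\delta$ on $\mathcal M_k$, with success probability $2/3$. Then it makes more than $\frac18e^{\delta^2K/4}$ evaluations in the worst case.*

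For $k=2$, this is essentially the construction of Feige, Mirrokni and Vondrák (2011). Their algorithms show that the ratio $1/2$ is then optimal, since $\overline P-\underline P$ is non-negative, symmetric and submodular.

## 4 Hard instances and an optimal budget

### 4.1 Two lower probabilities that are hard to tell apart

Let $K$ be even and let $B$ be a *half-set*, meaning that $|B|=K/2$. We describe an event $A$ by

$$x_A=\frac{2|A\cap B|}{K},\qquad y_A=\frac{2|A\setminus B|}{K}.$$

For a uniformly random half-set, $x_A-y_A=2(x_A-\mathbb Ex_A)$. Hoeffding's (1963) inequality for sampling without replacement gives

$$\Pr_B(|x_A-y_A|>\delta)\le2e^{-\delta^2K/4}.\tag{1}$$

A short list of events therefore sees only a neighbourhood of the diagonal $x=y$. We use two polynomials that agree to high order there.

**Lemma 7.** *Let $\epsilon$ be sufficiently small and put $r=\lfloor\log(1/\epsilon)/(80\epsilon)\rfloor$. There are an integer $n=\Theta(D(\epsilon))$ and reals $w_0,\dots,w_{r-1}$ such that*

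$$\sum_j|w_j|=2,\qquad w_0\ge2\sqrt\epsilon,\qquad\sum_jw_jq(j)=0\quad\text{for every polynomial $q$ of degree less than }n.$$

Let $w_j^+$ and $w_j^-$ be the positive and negative parts of $w_j$. Define

$$W^\pm(x,y)=\sum_{j<r}w_j^\pm x^{r-j}y^j,$$

so that $W^+(1,1)=W^-(1,1)=1$.

**Lemma 8.** *Let $\xi^+,\xi^-$ be $k$-monotone set functions with $\xi^\pm(\emptyset)=0$ and $\xi^+(\mathcal X)=\xi^-(\mathcal X)\le\epsilon$. Put*

$$f^\pm(A)=x_Ay_A+W^\pm(x_A,y_A)+\xi^\pm(A),\qquad\underline P^\pm=f^\pm/f^\pm(\mathcal X).$$

*Then $\underline P^\pm\in\mathcal M_k$ and $\operatorname{MMI}(\underline P^-)-\operatorname{MMI}(\underline P^+)>2\epsilon$.*

The term $x_Ay_A$ forces an event with a gap close to one to be close to $B$ or $B^c$, and there $W^+$ and $W^-$ differ. It remains to choose the small corrections $\xi^\pm$ so that the two models agree *exactly* on the budget. A smooth cut-off achieves this on almost every event while preserving monotonicity of order $\lfloor n/2\rfloor$, which gives Theorem 4(2). An orthogonal projection achieves it on any $K^{n/8}-1$ events while preserving every order, which gives Theorem 4(1).

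### 4.2 A budget that matches the lower bounds

The obvious extension of MMI-Lin reads all events of size at most $d$, but this is far from optimal. Put mass $1/2$ uniformly on the pairs that meet both $B$ and $B^c$. Put the remaining mass either on $\mathcal X$ or uniformly on the $(d+1)$-subsets of $B$. The two belief functions agree on events of size at most $d$. The first has MMI one. As $K\to\infty$, the MMI of the second is at most

$$1-\tfrac12\min_{0\le\eta\le1}\{\eta+(1-\eta)^{d+1}\}+o(1)=1-\Omega(\log d/d).$$

Small events thus need an exponent of order at least $\epsilon^{-1}\log(1/\epsilon)$.

Our budget uses large events instead. Fix $0<\theta\le1/16$ and an integer $d\ge1$, and put $a=1-\theta$ and $m=800d$. Call a random event $Z$ *$2m$-wise independent of density $\theta$* if the coordinates of $\mathbf 1_Z$ are $2m$-wise independent with mean $\theta$. For such a $Z$, define

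$$\mathcal B=\{Z^c\cup T:\ Z\text{ is in the support},\ |T|\le4d\}\ \cup\ \{\text{singletons}\}.\tag{2}$$

The analysis has four steps. The first shows that limited independence suffices.

**Lemma 9** (Bounded independence). *Let $m\ge1$ and $0<\theta\le1/16$. Let $f:2^{\mathcal X}\to[0,1]$ be $(2m+1)$-monotone, and let $Z$ be $2m$-wise independent of density $\theta$. Then*

$$|\mathbb Ef(Z^c)-F((1-\theta)\mathbf 1)|\le4(16/17)^m.$$

For belief functions, an estimate of this kind follows by treating one focal set at a time (Even et al., 1998). That argument is unavailable here because Möbius masses can be negative.

Now let $F$ extend $\underline P$. For an arbitrary event $B$, put

$$G(x,y)=F(x\mathbf 1_B+y\mathbf 1_{B^c}),\qquad p_{ij}=\frac{\theta^{i+j}}{i!\,j!}\,\partial_x^i\partial_y^jG(a,a).$$

The second step recovers these coefficients for all $B$ at once.

**Lemma 10** (Local recovery). *Suppose $\underline P,\underline Q\in\mathcal M_{2m+1}$ agree on the budget (2). For every $B$, their coefficients satisfy $|p_{ij}-q_{ij}|\le8^{-d}$ for all $i,j<d$.*

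The third step extrapolates from $(1-\theta,1-\theta)$ to $(1-\theta^2,0)$. The passage from $\theta$ to $\theta^2$ is the source of the square root in $D(\epsilon)$.

**Lemma 11** (Extrapolation). *There are numbers $\gamma_j$, depending only on $\theta$ and $d$, with $|\gamma_j|\le2^d$, such that for every $\underline P\in\mathcal M_{3d}$ and every $B$,*

$$\Big|F((1-\theta^2)\mathbf 1_B)-\sum_{i,j<d}a^i\gamma_jp_{ij}\Big|\le3\theta^{-1}a^{d/2}.$$

The value $F((1-\theta^2)\mathbf 1_B)$ can be far from $\underline P(B)$. The last step shows that this hardly affects the optimum over $B$.

**Lemma 12** (Smoothing). *For $\underline P\in\mathcal M_2$ and $t\in[0,1]$, put $M_t=1-\min_B\{F(t\mathbf 1_B)+F(t\mathbf 1_{B^c})\}$. Then*

$$\operatorname{MMI}(\underline P)\le M_t\le\operatorname{MMI}(\underline P)+2(1-t).$$

## 5 Related work

**Computing credal uncertainty measures.** MMI-Lin is derived from an outer approximation of Montes, Miranda and Vicig (2018). Later work computes MMI exactly for special representations. González-García et al. (2026) do so in time $O(M^2K)$ for a credal set given by $M$ generators, and Chau et al. (2026) give a closed form for possibility measures. Vu, Destercke and Pichon (2026) compute the upper entropy of any 2-monotone lower probability with polynomially many adaptive evaluations. By Theorem 6, MMI has no such algorithm at any fixed finite order.

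**Submodular maximisation and cuts.** The closest earlier work is Feige, Mirrokni and Vondrák (2011). Hiding a partition and modifying a function near the diagonal is their idea, developed further by Vondrák (2013). We make this modification preserve higher-order monotonicity. The MMI of a belief function is the maximum cut of the weighted hypergraph of its focal sets, and in this case the factor two in Proposition 2 is the usual random-cut bound. Plevrakis, Ragavan and Weinberg (2024) study the query complexity of maximum cut in graphs, also using perturbations orthogonal to the queries. There, $O(K^2)$ fixed queries determine the entire function.

**Approximation theory.** Approximate inclusion–exclusion (Linial and Nisan, 1990) recovers a belief function everywhere, to constant accuracy, from $K^{O(\sqrt K)}$ events. For MMI, our exponent does not depend on $K$. Lemma 7 is the dual form of a theorem of Buhrman et al. (1999). Lifting a dual polynomial to a dimension bound follows the idea of Sherstov's (2011) pattern matrix method. Lemma 11 combines the classical representation of multiply monotone functions (Williamson, 1956) with complex-analytic extrapolation of the kind used in population recovery (Polyanskiy, Suresh and Wu, 2017). The additional difficulty here is that our functions need not be bounded by one on the complex unit disc.

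## 6 Discussion, limitations, and future directions

Theorem 4 describes the limits of all bounds on MMI that read a fixed list of events. With a polynomial budget, they reach any fixed accuracy on belief functions. On $k$-monotone models, they stop at $\Theta(\log^2k/k^2)$.

We count evaluations and do not bound the time needed to process them. Small relative error cannot be reached in polynomial time unless $\mathrm P=\mathrm{NP}$, since maximum cut is a special case (Håstad, 2001). Our constants are not optimised, and the budget (2) serves to prove that the lower bounds are tight. The lower bounds concern access through event values, so they do not apply when a short list of generators is given.

For adaptive algorithms with subexponentially many evaluations, our results place the optimal accuracy between $2^{1-k}$ and $O(\log^2k/k^2)$. We have not closed this gap.

## Appendix A. Proofs and derivations

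We use the following remainder estimate several times.

**Lemma 13.** *Let $h$ be a polynomial with $h(1)\le1$ whose derivatives of orders $0,\dots,\ell+2$ are non-negative on $[0,1]$. Let $h_\ell$ be its Taylor polynomial of degree $\ell$ at zero. Then $0\le h(s)-h_\ell(s)\le s^{\ell+1}$ for $s\in[0,1]$.*

*Proof.* The remainder equals

$$s^{\ell+1}\int_0^1\frac{(1-t)^\ell}{\ell!}h^{(\ell+1)}(st)\,dt.$$

The integral is non-negative and non-decreasing in $s$. At $s=1$ it equals $h(1)-h_\ell(1)\le1$. ∎

### A.1 Proof of Proposition 2

Upper probabilities are subadditive, so

$$1-\underline P(\{K\})=\overline P(\{1,\dots,K-1\})\le\sum_{i<K}\overline P(\{i\}).$$

Subtracting $\sum_{i<K}\underline P(\{i\})$ gives $\operatorname{Lin}\le(K-1)\operatorname{MMI}$. The function $\underline P(A)=(|A|-1)_+/(K-1)$ is non-decreasing and convex in $|A|$, so it lies in $\mathcal M_2$. It has $\operatorname{Lin}=1$ and $\operatorname{MMI}=1/(K-1)$.

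Now let $\underline P\in\mathcal M_k$ and $L=\operatorname{Lin}(\underline P)$. If $L=0$ there is nothing to prove. Otherwise put

$$\underline P^\circ(A)=\frac1L\Big(\underline P(A)-\sum_{i\in A}\underline P(\{i\})\Big).\tag{3}$$

Its first differences are non-negative by 2-monotonicity, and its higher differences are those of $\underline P$ divided by $L$. Hence $\underline P^\circ\in\mathcal M_k$, and substitution gives $\operatorname{MMI}(\underline P)=L\operatorname{MMI}(\underline P^\circ)$.

Let $F^\circ$ be its extension. The polynomial $s\mapsto F^\circ(s\mathbf 1)$ has no constant or linear term. If $k\ge3$, Lemma 13 gives $F^\circ(\frac12\mathbf 1)\le\frac14$. Averaging over a uniformly random event yields $\operatorname{MMI}(\underline P^\circ)\ge\frac12$. ∎

### A.2 Proof of Lemma 7

We use the following theorem (Buhrman et al., 1999; see also de Wolf, 2008). There is $c_0>0$ such that, for $2^{-\ell}\le\omega\le1/3$, every real polynomial that is within $\omega$ of the OR function on $\{0,1\}^\ell$ has degree at least $c_0\sqrt{\ell\log(1/\omega)}$.

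Take $\ell=r-1$, $\omega=\sqrt\epsilon$ and $n=\lceil c_0\sqrt{\ell\log(1/\omega)}\rceil=\Theta(D(\epsilon))$. Suppose a univariate $q$ of degree less than $n$ were within $\omega$ of $\mathbf 1_{\{0\}}$ on $\{0,\dots,r-1\}$. Then $1-q(z_1+\dots+z_\ell)$ would contradict the theorem.

So the $\ell_\infty$ distance from $\mathbf 1_{\{0\}}$ to the space of these polynomials exceeds $\omega$. By duality, some vector of $\ell_1$ norm one annihilates that space and has zeroth coordinate at least $\omega$. Multiply it by two. ∎

### A.3 Proof of Lemma 8

If $H$ is $C^k$ on $[0,1]^2$ with non-negative partial derivatives up to order $k$, then $A\mapsto H(x_A,y_A)$ is $k$-monotone. This holds because its differences are iterated integrals of those derivatives. Hence $\underline P^\pm\in\mathcal M_k$. The two normalising constants are equal and at most $3$.

We have $W^-(1,0)=w_0^-=0$. Also $W^-(0,1)=0$, since every monomial contains $x$. Therefore $f^-(B)+f^-(B^c)\le2\epsilon$.

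For an arbitrary $A$, write $x=x_A$, $y=y_A$ and $\eta=\min(x,1-x)$. Since $xy+(1-x)(1-y)\ge\eta$ and $W^+(x,y)\ge w_0x^r$,

$$f^+(A)+f^+(A^c)\ge\eta+2\sqrt\epsilon\,(1-\eta)^r.$$

If $\eta<10\epsilon$, then $(1-\eta)^r\ge e^{-20\epsilon r}\ge\epsilon^{1/4}$, and $2\epsilon^{3/4}\ge10\epsilon$ for small $\epsilon$. So the right-hand side is always at least $10\epsilon$. The MMIs differ by at least $8\epsilon/3$. ∎

### A.4 Proof of Theorem 4(1)

Here and in A.5 we may assume that $K$ is even. If it is odd, build the models on $K-1$ classes and let them ignore the last one. This preserves both monotonicity and MMI, and the bounds below have enough slack to absorb the change. For small $\epsilon_0$ we have $n\le r\le K^{1/8}$.

Give $\mathcal X^r$ the uniform probability measure and its $L^2$ inner product. For $u:\mathcal X^r\to\mathbb R$, put

$$\operatorname{Bel}[u](A)=\langle u,\mathbf 1_{A^r}\rangle.$$

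If $u\ge0$, this is a non-negative combination of the functions $\mathbf 1[\{i_1,\dots,i_r\}\subseteq A]$. It is then $\infty$-monotone and vanishes at $\emptyset$.

Set $w_r=0$. For a half-set $B$, define

$$u_B(i_1,\dots,i_r)=2^rw_j\Big/\binom rj,\qquad j=|\{l:i_l\notin B\}|.$$

Then $\|u_B\|_1=2$, and the positive and negative parts of $u_B$ satisfy $\operatorname{Bel}[u_B^\pm](A)=W^\pm(x_A,y_A)$.

**The functions $u_B$ are nearly orthogonal.** Let $\sigma_B=\mathbf 1_B-\mathbf 1_{B^c}$. Fourier expansion on $\{\pm1\}^r$ gives

$$u_B(i_1,\dots,i_r)=\sum_{I\subseteq\{1,\dots,r\}}\hat u_I\prod_{l\in I}\sigma_B(i_l),$$

where $\hat u_I$ does not depend on $B$ and $|\hat u_I|\le2$. The average of $\prod_{l\in I}\sigma_l$ over sign vectors with $j$ minus signs is a polynomial in $j$ of degree at most $|I|$. Lemma 7 therefore gives $\hat u_I=0$ for $|I|<n$.

Let $B'$ be another half-set. Since $\sigma_B$ and $\sigma_{B'}$ have mean zero,

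$$\langle u_B,u_{B'}\rangle=\sum_{|I|\ge n}\hat u_I^2\varrho^{|I|},\qquad\varrho=\frac1K\sum_i\sigma_B(i)\sigma_{B'}(i)=x_{B'}-y_{B'}.$$

In absolute value this is always at most $4\cdot2^r$. If $|\varrho|\le K^{-1/4}$, it is at most $4\sum_{l\ge n}(r|\varrho|)^l\le8K^{-n/8}$. For independent random half-sets, (1) now gives

$$\mathbb E\langle u_B,u_{B'}\rangle^2\le64K^{-n/4}+32\cdot4^re^{-\sqrt K/4}\le81K^{-n/4}.$$

The last step uses $n\le r\le K^{1/8}$ and that $K$ is large.

**Correcting on the budget.** Suppose $|\mathcal B|+1\le K^{n/8}$. Let $\Pi$ be the orthogonal projection onto the span of the functions $\mathbf 1_{A^r}$ with $A\in\mathcal B\cup\{\mathcal X\}$. Put $\Sigma=\mathbb E[u_B\otimes u_B]$. Its squared Hilbert–Schmidt norm is $\mathbb E\langle u_B,u_{B'}\rangle^2$. By Cauchy–Schwarz,

$$\mathbb E\|\Pi u_B\|_2^2=\operatorname{tr}(\Pi\Sigma)\le\sqrt{\operatorname{rank}\Pi}\,\|\Sigma\|_{\mathrm{HS}}\le9K^{-n/16}\le\epsilon^2.$$

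Fix $B$ such that $h=\Pi u_B$ has $\|h\|_1\le\|h\|_2\le\epsilon$. Take $\xi^+=\operatorname{Bel}[h^-]$ and $\xi^-=\operatorname{Bel}[h^+]$. Then

$$f^+(A)-f^-(A)=\langle u_B-h,\mathbf 1_{A^r}\rangle=0\qquad\text{for }A\in\mathcal B\cup\{\mathcal X\}.$$

In particular, $\xi^+(\mathcal X)=\xi^-(\mathcal X)\le\epsilon$. Lemma 8 gives two belief functions that agree on $\mathcal B$ and whose MMIs differ by more than $2\epsilon$. Thus $N_k\ge N_\infty>K^{n/8}-1$, and $n=\Theta(D(\epsilon))$. ∎

### A.5 Proof of Theorem 4(2)

It suffices to treat $k=\lfloor n/2\rfloor$. Put $W=W^+-W^-$. For $i+l<n$, Lemma 7 gives

$$\partial_x^i\partial_y^lW(x,x)=x^{r-i-l}\sum_jw_j(r-j)_i\,(j)_l=0,$$

where $(z)_i$ is a falling factorial. The partial derivatives of order $n$ are at most $2r^n$ in absolute value on the square. Taylor's theorem in $y$ then yields

$$|\partial^\beta W(x,y)|\le2r^n|x-y|^{n-|\beta|}\qquad\text{for }|\beta|\le n.$$

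Let $\chi$ be the convolution of $\mathbf 1_{[-3/2,3/2]}$ with $n$ copies of the uniform density on $[-\frac1{2n},\frac1{2n}]$. It is $C^{n-1}$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. It also satisfies $|\chi^{(j)}|\le(2n)^j$ for $j<n$. Set

$$\delta=\epsilon^3,\qquad V(x,y)=\chi\big((x-y)/\delta\big)\,W(x,y).$$

For $|\alpha|\le k\le n/2$, the Leibniz rule gives

$$|\partial^\alpha V|\le2r^n(2\delta)^{n-|\alpha|}(1+4n)^{|\alpha|}\le2(10nr^2\delta)^{n/2}\le\epsilon/7.$$

The last step holds for small $\epsilon$, because $nr^2\delta=O(\epsilon^{1/2}\log^3(1/\epsilon))$ and $n\to\infty$.

Let $J(x,y)=\epsilon(e^{x+y}-1)/7$. All its partial derivatives of positive order are at least $\epsilon/7$, and $J(1,1)\le\epsilon$. Since $V$ vanishes on the diagonal, the functions

$$\xi^+(A)=J(x_A,y_A),\qquad\xi^-(A)=(J+V)(x_A,y_A)$$

satisfy the hypotheses of Lemma 8. Moreover, $f^+(A)-f^-(A)=(W-V)(x_A,y_A)$, which is zero whenever $|x_A-y_A|\le\delta$.

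Consider a budget, possibly random, of size at most $\frac18e^{\delta^2K/4}$, and draw $B$ independently. By (1), the two models agree on the whole budget with probability at least $3/4$. In that case the output is the same for both, so it is wrong for at least one. Some model therefore has failure probability at least $3/8>1/3$.

Finally, $\frac18e^{\epsilon^6(K-1)/4}\ge e^{\epsilon^6K/5}$ for $K\ge\epsilon^{-10}$ and small $\epsilon$. ∎

### A.6 Proof of Lemma 9

Put $S_j(t)=\sum_{|T|=j}\partial_TF(t\mathbf 1)$. This is the $j$-th Taylor coefficient at $t$ of $s\mapsto F(s\mathbf 1)$. In Taylor's formula for $F(\mathbf 1)\le1$, up to degree $2m$, all terms and remainders are non-negative. Therefore

$$\sum_{j\le2m}(1-t)^jS_j(t)\le1,\qquad\int_0^1j(1-t)^{j-1}S_j(t)\,dt\le1\quad(1\le j\le2m).\tag{4}$$

Let $Z'$ be fully independent of density $\theta$. Then $\mathbb Ef(Z'^c)=F((1-\theta)\mathbf 1)$.

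**Comparing derivatives.** Let $|T|\le m$ and $t,u\in[0,1]$. Taylor expansion in $u$ at zero gives

$$\partial_TF\big(t(\mathbf 1-u\mathbf 1_Z)\big)=Q_T(Z)+E_T(Z),$$

where $Q_T$ is a polynomial of degree less than $m$ in $\mathbf 1_Z$, and

$$|E_T(Z)|\le u^m\sum_{U\subseteq Z\setminus T,\ |U|=m}\partial_{T\cup U}F(t\mathbf 1).$$

Here we used that $\partial_{T\cup U}F$ is non-negative and non-decreasing. Both $Q_T(Z)$ and $Q_T(Z)\mathbf 1[T\cap Z=\emptyset]$ have degree less than $2m$, so their expectations are the same under $Z$ and $Z'$. Under either law, for $i\le m$,

$$\sum_{|T|=i}\mathbb E|E_T|\le(u\theta)^m\binom{i+m}mS_{i+m}(t)\le(4u\theta)^mS_{i+m}(t).\tag{5}$$

**Splitting $f$.** Expand $t\mapsto F(t\mathbf 1_{Z^c})$ at $b=1-8\theta\ge\frac12$. This gives $f(Z^c)=M(Z)+R(Z)$, where

$$M(Z)=\sum_{|T|<m,\ T\cap Z=\emptyset}(1-b)^{|T|}\,\partial_TF(b\mathbf 1_{Z^c}),$$

$$R(Z)=\int_b^1m(1-t)^{m-1}\sum_{|T|=m,\ T\cap Z=\emptyset}\partial_TF(t\mathbf 1_{Z^c})\,dt\ \ge0.$$

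Apply (5) with $u=1$ and $t=b$, and then (4):

$$|\mathbb EM(Z)-\mathbb EM(Z')|\le2^{1-m}\sum_{i<m}(1-b)^{i+m}S_{i+m}(b)\le2^{1-m}.$$

**Bounding the remainder.** For $t\in[b,1]$, choose $u=(1-t)/(8\theta)\in[0,1]$. The inner sum in $R$ can only increase if we drop the condition $T\cap Z=\emptyset$ and replace $t\mathbf 1_{Z^c}$ by $t(\mathbf 1-u\mathbf 1_Z)$. Under $Z'$, the resulting sum has expectation $S_m(t(1-u\theta))$, by multilinearity. By (5), its expectation under either law is at most

$$S_m\big(t(1-u\theta)\big)+2^{1-m}(1-t)^mS_{2m}(t).$$

We have $1-t(1-u\theta)=(1-t)(1+t/8)\ge\frac{17}{16}(1-t)$. Since $S_m$ is non-decreasing, the first term is at most $S_m(t')$, where $t'=1-\frac{17}{16}(1-t)\in[0,1]$. Change variables to $t'$ in that term, and apply (4) to both terms. Under either law,

$$0\le\mathbb ER\le(16/17)^m+2^{-m}.$$

The total difference is at most $(16/17)^m+3\cdot2^{-m}\le4(16/17)^m$. ∎

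### A.7 Proof of Lemma 10

For $\alpha,\beta\in[0,1]$, put $v=\alpha\mathbf 1_B+\beta\mathbf 1_{B^c}$. The map $x\mapsto F(v+(\mathbf 1-v)x)$ is the multilinear extension of a $(2m+1)$-monotone function with values in $[0,1]$. By Lemma 9, the polynomials

$$H(\alpha,\beta)=\mathbb EF(\mathbf 1_{Z^c}+v\mathbf 1_Z)\qquad\text{and}\qquad G(a+\theta\alpha,a+\theta\beta)$$

differ by at most $4(16/17)^m$ on $[0,1]^2$.

Both take values in $[0,1]$ there and have non-negative partial derivatives up to order $2m+1\ge4d+2$. Let $s=11^{-5}$. Lemma 13, applied along rays from the origin, shows that on $[0,s]^2$ each is within $s^{4d}$ of its Taylor polynomial of total degree $4d$. The budget determines this Taylor polynomial for $H$, because

$$F(\mathbf 1_{Z^c}+v\mathbf 1_Z)=\sum_{T\subseteq Z}\Delta_T\underline P(Z^c)\prod_{i\in T}v_i.$$

Since $(16/17)^{800}\le s^4$, it follows that on $[0,s]^2$

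$$\Big|\sum_{i+j\le4d}(p_{ij}-q_{ij})\alpha^i\beta^j\Big|\le4s^{4d}+8(16/17)^m\le12s^{4d}.$$

A polynomial of degree at most $\ell$ that is bounded by one on $[0,1]$ has coefficients bounded by $(4\ell)^\ell/\ell!\le11^\ell$. This follows from Lagrange interpolation at $0,1/\ell,\dots,1$. Rescale, and apply this in each variable with $\ell=4d$. For $i,j<d$ we obtain

$$|p_{ij}-q_{ij}|\le12\cdot11^{8d}s^{2d}=12\cdot121^{-d}\le8^{-d}.\qquad∎$$

### A.8 Proof of Lemma 11

**An extrapolation functional.** For a univariate polynomial $g$, expand

$$h(z):=g\Big(1-\frac\theta{1-z}\Big)=\sum_{l\ge0}c_lz^l\quad(|z|<1),\qquad\text{and put}\quad\Lambda g=\sum_{l<d}c_la^l.$$

Note that $h(a)=g(0)$. Since $1-\theta/(1-z)=a-\theta z/(1-z)$,

$$\Lambda g=\sum_{j<d}\gamma_j\frac{\theta^jg^{(j)}(a)}{j!},\qquad\gamma_0=1,\quad\gamma_j=(-1)^j\sum_{l=j}^{d-1}\binom{l-1}{j-1}a^l\quad(j\ge1).$$

Thus $|\gamma_j|\le2^d$. This formula also defines $\Lambda$ on $C^{d-1}$ functions. We claim that if the derivatives of $g$ of orders $0,\dots,2d+1$ are non-negative on $[0,1]$, then

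$$|\Lambda g-g(0)|\le2\theta^{-1}a^{d/2}g(1).\tag{6}$$

Taylor's formula at zero, with integral remainder, writes $g$ as a non-negative mixture of the functions

$$y^j\quad(0\le j\le2d),\qquad\Big(\frac{(y-b)_+}{1-b}\Big)^{2d}\quad(0<b<1).$$

Each equals one at $y=1$, so the total weight is $g(1)$. It suffices to check (6) for each of them.

*Monomials.* Here $h(z)=((a-z)/(1-z))^j$. On the circle $|z|=\sqrt a$,

$$|1-z|^2-|a-z|^2=(1-a)(1+a-2\operatorname{Re}z)\ge0.$$

Hence $|h|\le1$ there, and Cauchy's estimate gives $|c_l|\le a^{-l/2}$. The error is at most $\sum_{l\ge d}a^{l/2}\le2\theta^{-1}a^{d/2}$.

*Truncated powers with $b\ge a$.* The value at zero vanishes, as do all derivatives of order less than $d$ at $a$. The error is zero.

*Truncated powers with $b<a$.* The value at zero vanishes. Near $a$ the truncation has no effect, so we compute $\Lambda$ from

$$h(z)=\Big(\frac{\rho-z}{1-z}\Big)^{2d},\qquad\rho=1-\frac\theta{1-b}\in(0,a).$$

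Cauchy's formula gives

$$\Lambda g=\frac1{2\pi i}\oint_{|z|=\rho}h(z)\frac{1-(a/z)^d}{z-a}\,dz=-\frac1{2\pi i}\oint_{|z|=\rho}\frac{h(z)}{z-a}\Big(\frac az\Big)^ddz,$$

because $h(z)/(z-a)$ is holomorphic on the closed disc. On this circle,

$$|\rho-z|\le|a-z|,\qquad|1-z|\ge\theta,\qquad\rho|1-z|^2-|\rho-z|^2=\rho(1-\rho)^2\ge0.$$

Use the first two bounds on one factor of $h$, and the third on the other $2d-1$ factors. This gives $|h(z)/(z-a)|\le\theta^{-1}\rho^{d-1/2}$. Hence $|\Lambda g|\le\theta^{-1}\rho^{1/2}a^d$, which proves (6).

**Two variables.** For $i<d$, put $g_i(y)=\theta^i\partial_x^iG(a,y)/i!$. Since $i+2d+1\le3d$, estimate (6) applies to $g_i$. We have $\Lambda g_i=\sum_{j<d}\gamma_jp_{ij}$, and Taylor's formula in $x$ gives $\sum_{i<d}g_i(1)\le G(1,1)=1$.

Apply Lemma 13 to $s\mapsto G(a+\theta s,0)$ at $s=a$. Since $a+\theta a=1-\theta^2$,

$$0\le G(1-\theta^2,0)-\sum_{i<d}a^ig_i(0)\le a^d.$$

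Replacing each $g_i(0)$ by $\Lambda g_i$ adds a total error of at most $2\theta^{-1}a^{d/2}$. ∎

### A.9 Proof of Lemma 12

Monotonicity gives $F(t\mathbf 1_B)\le\underline P(B)$, so $\operatorname{MMI}\le M_t$.

For the other inequality, let $B$ attain the minimum in $M_t$, and put $x=t\mathbf 1_B+(1-t)\mathbf 1_{B^c}$. By 2-monotonicity, $G(t,\cdot)$ is convex. Therefore

$$\mathbb E\underline P(A_x)=G(t,1-t)\le tG(t,0)+(1-t)G(t,1)\le F(t\mathbf 1_B)+1-t.$$

Exchanging $B$ and $B^c$ gives $\mathbb E\underline P(A_x^c)\le F(t\mathbf 1_{B^c})+1-t$. So some realisation of $A_x$ has gap at least $M_t-2(1-t)$. ∎

### A.10 Proof of Theorem 4(3)

Choose $\theta$ to be a power of two with $\sqrt\epsilon/4<\theta\le\sqrt\epsilon/2$, and put

$$d=\Big\lceil\frac2\theta\log\frac{28}{\theta\epsilon}\Big\rceil=O(D(\epsilon)).$$

For large $C$, the hypothesis gives $k\ge2m+1$.

Let $q$ be the least power of two that is at least $K$. Identify $\mathcal X$ with a subset of the field $\mathbb F_q$, and fix $Y\subseteq\mathbb F_q$ of size $\theta q$. Let $Z=\{i:\pi(i)\in Y\}$, where $\pi$ is a uniformly random polynomial over $\mathbb F_q$ of degree less than $2m$. Then $Z$ is $2m$-wise independent of density $\theta$. The budget (2) has size at most

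$$(2K)^{2m}(K+1)^{4d}+K=K^{O(D(\epsilon))}.$$

Suppose $\underline P,\underline Q\in\mathcal M_k$ agree on it. By Lemmas 10 and 11, for every $B$ their extensions differ at $(1-\theta^2)\mathbf 1_B$ by at most

$$6\theta^{-1}a^{d/2}+d^24^{-d}\le7\theta^{-1}e^{-\theta d/2}\le\epsilon/4.$$

Lemma 12 with $t=1-\theta^2$ gives

$$|\operatorname{MMI}(\underline P)-\operatorname{MMI}(\underline Q)|\le\epsilon/2+2\theta^2\le\epsilon.$$

For the relative guarantee, note that $\underline P$ and $\underline Q$ agree on singletons and so share $L=\operatorname{Lin}$. If $L=0$, both MMIs vanish. Otherwise their normalisations (3) also agree on the budget. The MMIs then differ by at most $\epsilon L$, which is at most $2\epsilon\operatorname{MMI}(\underline P)$ by Proposition 2. ∎

### A.11 Proof of Theorem 6

For a half-set $B$, define

$$\underline P_0(A)=(|A|/K)^k=2^{-k}(x_A+y_A)^k,\qquad\underline P_B(A)=\underline P_0(A)-2^{-k}(|x_A-y_A|-\delta)_+^k.$$

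As a function of $(x,y)$, the subtracted term is $C^{k-1}$, and its derivatives of order $k-1$ are Lipschitz. Each of its partial derivatives of order $j\le k$ has absolute value at most

$$2^{-k}(k)_j|x-y|^{k-j}\le2^{-k}(k)_j(x+y)^{k-j},$$

where for $j=k$ we exclude the lines $|x-y|=\delta$. The right-hand side is the corresponding derivative of $2^{-k}(x+y)^k$. Integrating as in A.3 shows that $\underline P_0,\underline P_B\in\mathcal M_k$.

By convexity, $\operatorname{MMI}(\underline P_0)=1-2^{1-k}$. Also,

$$\underline P_B(B)=\underline P_B(B^c)=2^{-k}\big(1-(1-\delta)^k\big)\le k2^{-k}\delta\le\delta/2,$$

so $\operatorname{MMI}(\underline P_B)\ge1-\delta$.

Suppose the algorithm makes at most $\frac18e^{\delta^2K/4}$ evaluations. Fix its random choices and run it on $\underline P_0$. The events it queries do not depend on $B$. By (1), with probability at least $3/4$ over $B$, they all satisfy $|x_A-y_A|\le\delta$. The run on $\underline P_B$ is then identical. The acceptance probabilities on $\underline P_0$ and on a random $\underline P_B$ thus differ by at most $1/4$, whereas success requires a difference of at least $1/3$. ∎
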